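\documentclass[3p]{elsarticle}
\usepackage{amssymb,amsthm,mathtools,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\meas}{meas}

\begin{document}

\begin{frontmatter}

\title{First order learning without exploration for finite precision agents with Mat\'ern priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Murray--Palladino model of reinforcement learning assumes that the agent knows the dynamics on a ball around its state. We show that a first order version of this hypothesis follows from Bayes' rule. The setting is a noise-free controlled differential equation on a torus of dimension at least two. The dynamics are drawn from a sufficiently smooth Mat\'ern-type prior, and the initial state is uniformly distributed. The agent observes one trajectory exactly and selects its controls from finite menus, using $b_K$ bits in the first $K$ periods. For every such agent, the total time during which the state Jacobian at its position is uncertain by more than a fixed tolerance is almost surely $O(\sqrt{K+b_K})$. No excitation, controllability or hyperbolicity is assumed. Second derivatives, in contrast, may remain unknown forever. Suppose also that $b_K=o(K^2)$, that the discount rate exceeds the Lipschitz constant, and that the effect of the controls is known or observed at the current state. Then a greedy agent satisfies the Pontryagin conditions of the true system in long-run average. Its regret is sublinear whenever all extremals of the true problem are optimal.
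\end{abstract}

\end{frontmatter}

\section{Introduction}

A basic question in reinforcement learning is how much an agent learns if it never explores on purpose. Model-based methods such as PILCO \cite{PILCO} keep a probability distribution over the dynamics, minimize the expected cost, and update the distribution with the resulting data. Murray and Palladino \cite{MP} gave a continuous time model of this loop. The belief of their agent is a measure $\pi(t)$ on a space of vector fields, and the agent acts greedily with respect to it. Their dynamic programming principle and Hamilton--Jacobi equation rest on the \emph{absolute local learning hypothesis}
\begin{equation}\label{eq:ALL}
\pi(t)\big(\{f:\ f=\tilde f \text{ on } B(x(t),\e)\times U\}\big)=1,
\end{equation}
in which $\tilde f$ is the true vector field. They point out that statistical learning rules need not satisfy \eqref{eq:ALL}, and they leave asymptotic learning for later study.

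The difficulty is one of dimension. A trajectory is a curve, and it displays $\tilde f$ only on that curve. To decide whether a small change of control would help, one must know how the system responds off the curve: the adjoint equation contains the whole Jacobian $D_x\tilde f$. A trajectory may approach an equilibrium or a cycle along a single direction, and there are then many differentiable vector fields which fit the data and have different Jacobians. It seems that a greedy agent could keep a wrong costate forever.

The existing literature mostly avoids this situation. Pesare, Palladino and Falcone \cite{PPF} prove convergence of the averaged value function, assuming that the belief converges to the truth. Regret bounds for Gaussian process dynamics use optimism \cite{Treven} or posterior sampling \cite{Flynn} over repeated episodes. Certainty equivalent adaptive control can settle on a wrong model \cite{BV}. Well-known cases in which exploration is unnecessary rely on a continuing supply of outside randomness, such as process noise \cite{Sim} or diverse contexts \cite{BBK}. For deterministic systems, Wang and Hill \cite{WH} approximate the vector field along a recurrent orbit. Shumaylov et al.\ \cite{Shu} characterize when one trajectory determines a continuous or an analytic field; in the continuous class the trajectory must be dense.

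The purpose of this work is to show that, for Mat\'ern-type priors and agents of finite precision, the Jacobian is learned anyway. Theorem \ref{thm:main} bounds the time during which it is uncertain by a multiple of $\sqrt{K+b_K}$, where $K$ counts periods and $b_K$ counts the bits used to specify controls. The bound holds for every decision rule, including the rule which never changes the control. It holds whether the motion tends to an equilibrium, a cycle or a chaotic set. In the limit it gives \eqref{eq:ALL} to first order at all frequently visited points. Proposition \ref{prop:limits} shows that the second order statement is false, and that some restriction on precision is needed. Theorem \ref{thm:greedy} then shows that a greedy agent with $b_K=o(K^2)$ and a large enough discount rate acts, in long-run average, according to the true costate. If the effect of the controls is known or observed at the current state, this is the true maximum principle.

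The mechanism is conservation of volume. Suppose the Jacobian remained uncertain at a frequently visited place. Then the integral of the divergence along the path would have posterior variance of order $K^2$. Since the posterior is Gaussian, the expected volume expansion would be $\exp(cK^2)$. But a flow on a compact space expands volume by a factor of one on average, and a choice among $2^{b_K}$ controls can gain at most the factor $2^{b_K}$. This count is the one behind the data rate theorem and invariance entropy \cite{NE,TM,CK}. It is related to positivity of entropy production \cite{Ruelle}, and taking a Gaussian exponential average to compare variance with dissipation is familiar from Jarzynski's identity \cite{Jar}. We are not aware of an earlier use of these ideas to prove that a nonlinear system is identified.

\subsection{Model and Assumptions}

The state lies in the flat torus $\T^n$, and the control in a compact set $U\subset\R^m$. The candidate dynamics are
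\[
f^g(x,u)=f_0(x,u)+g(x,q(u)),\qquad g\in X:=C^2(\T^N;\R^n),\quad N=n+d,
\]
where $f_0$ and $q:U\to\T^d$ are known. If $d=0$, only the drift is unknown. If $q$ is injective, the dependence on the control is unknown as well. The actual state solves
\[
\dot x(t)=\tilde f(x(t),u(t)),\qquad x(0)=x_0,\qquad \tilde f:=f^{\tilde g}.
\]
We write $z(t)=(x(t),q(u(t)))$.

Fix a period $\tau>0$ and a set $U_0\subset U$. The information of the agent at time $k\tau$ is
\[
\F_k=\sigma\big(x(t),\ \tilde f(x(t),v):\ t\le k\tau,\ v\in U_0\big),
\]
and $\F_\infty$ is generated by all the $\F_k$. Our main interest is in $U_0=\emptyset$, where the agent sees only its own motion. The choice $U_0=U$ corresponds to \eqref{eq:ALL} with radius zero.

We make the following assumptions throughout.
\begin{itemize}
\item[(H1)] We have $n\ge2$, and the maps $f_0$, $D_xf_0$ and $q$ are continuous.
\item[(H2)] There is a centered Gaussian measure $\gamma$ on $X$ whose Cameron--Martin space $H$ is the Sobolev space $H^\alpha(\T^N;\R^n)$, with an equivalent norm, for some $\alpha>N/2+2$. The prior is $\pi=\varrho\gamma$, with $\varrho$ a bounded probability density. The field $\tilde g$ has law $\pi$, and $x_0$ is uniform on $\T^n$ and independent of $\tilde g$.
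\item[(H3)] For each $k\ge0$ there is a fixed finite set $\mathcal D_k$ of measurable maps $[0,\tau)\to U$. On $[k\tau,(k+1)\tau)$ the agent applies an element $u_k\in\mathcal D_k$, chosen as a measurable function of its observations up to time $k\tau$. We set $b_K=\sum_{k<K}\log_2|\mathcal D_k|$.
\end{itemize}
Periodic Mat\'ern fields with smoothness parameter $\nu=\alpha-N/2>2$ satisfy (H2). The density $\varrho$ allows one to condition on a ball of $X$, which gives uniform bounds on $g$ and on its Lipschitz constant, as in \cite{MP}. Hypothesis (H3) limits the precision of the commands only. Observation, memory and computation are unrestricted. A fixed menu gives $b_K=O(K)$, and $b_K=o(K^2)$ allows $o(k)$ bits in the $k$-th period.

We denote by $\pi_k$, for $k\le\infty$, the conditional law of $\tilde g$ given $\F_k$. We write $\gamma_k$ for the same object when the same decision rule is used and $\tilde g$ has law $\gamma$.

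\subsection{Mathematical Preliminaries}

The norm of $H$ is written $\|\cdot\|$. The space $H$ embeds compactly in $X$, and the scalar space $H^\alpha$ is a Banach algebra. Let $H'$ be a closed subspace of $H$. We say that a Gaussian measure on $X$, with any mean, \emph{has covariance $H'$} if
\begin{equation}\label{eq:var}
\Var \ell=\sup_{h\in H',\ \|h\|\le1}\ell(h)^2=\sup_{h\in H'}\big(2\ell(h)-\|h\|^2\big)\qquad\text{for all }\ell\in X^*.
\end{equation}
We use the following standard facts \cite{Bog}.
\begin{itemize}
\item[(i)] The translate of a Gaussian measure by a Cameron--Martin vector $h$ is equivalent to it, and tends to it in total variation as $h\to0$ in the Cameron--Martin norm.
\item[(ii)] A weak limit of Gaussian measures is Gaussian, and the variances of linear functionals converge.
\item[(iii)] Conditioning a Gaussian measure with covariance $H'$ on countably many given $\ell_j\in X^*$ yields Gaussian measures with covariance $H'\cap\bigcap_j\ker\ell_j$.
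\item[(iv)] The norm of $X$ is integrable for any Gaussian measure. Also, $\gamma$ charges every nonempty open set, because $H$ is dense in $X$.
\end{itemize}

By martingale convergence, $\gamma_k\to\gamma_\infty$ and $\pi_k\to\pi_\infty$ weakly, almost surely. Bayes' formula gives $\pi_k=\varrho\gamma_k/\int\varrho\,d\gamma_k$. The denominator is the density martingale of the model with prior $\pi$ relative to the model with prior $\gamma$, so its infimum is almost surely positive in the former. Hence, almost surely,
\begin{equation}\label{eq:dom}
\pi_k\le C_0\gamma_k\quad\text{for all }k\le\infty,
\end{equation}
with a finite random constant $C_0$. Anything that holds almost surely for the prior $\gamma$ also holds almost surely for the prior $\pi$.

Finally, $\mathcal R$ is the space of relaxed controls, that is, measurable maps from $[0,\infty)$ to the probability measures on $U$, with the weak-$*$ topology \cite{Warga}. It is compact and metrizable, and ordinary controls are dense in it. Writing $\sigma(t)$ in place of a control value means integration against $\sigma(t)$. On bounded time intervals, trajectories and their linearizations depend continuously on $(g,x_0,\sigma)\in X\times\T^n\times\mathcal R$.

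\section{Properties of the posterior}

In this section the prior is $\gamma$. We first fix $T>0$ and a deterministic measurable control $u$ on $[0,T]$. Let $x^g$ be the trajectory of $f^g$ from $x_0$, let $A(t)=D_xf^g(x^g(t),u(t))$, and let $\Phi(t,r)$ be the transition matrix of $A$. A continuous field $\varphi:\T^n\to\R^n$ produces the first variation
\[
y_\varphi(t)=\int_0^t\Phi(t,r)\varphi(x^g(r))\,dr,\qquad \dot y_\varphi=Ay_\varphi+\varphi(x^g).
\]
Let $\varphi_1,\varphi_2,\dots$ be a basis of the $\R^n$-valued trigonometric polynomials in $x$. We regard them as elements of $H$.

We start by showing that trajectories do not retrace themselves.

\begin{proposition}\label{prop:inj}
For almost every $(x_0,g)$, the path $x^g$ is injective outside a null set of times.
\end{proposition}

\begin{proof}
For fixed $t$ and $y$, the vector $f^g(y,u(t))$ has a density. Thus, for fixed $t$, the zero set of $f^g(\cdot,u(t))$ is almost surely Lebesgue null. Since $x_0\mapsto x^g(t)$ is a diffeomorphism, Fubini's theorem shows that almost surely $\dot x^g(t)\ne0$ for a.e.\ $t$. In particular the path spends zero time at each single point.

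Call $(s,t)$ a \emph{double pair} if $s<t$ and $x^g(s)=x^g(t)$. Call it \emph{regular} if in addition $\varphi\mapsto y_\varphi(t)-y_\varphi(s)$ maps onto $\R^n$. By density, some $n$ fields $\varphi_{j_1},\dots,\varphi_{j_n}$ are then mapped to a basis.

Fix $t$, $x_0$, $g$ and such a list of indices, and put $g_\xi=g+\sum_i\xi_i\varphi_{j_i}$. The map $(\xi,s)\mapsto x^{g_\xi}(t)-x^{g_\xi}(s)$ is locally Lipschitz in $s$ and has a jointly continuous derivative in $\xi$. Near a zero where this derivative is invertible, any two zeros satisfy $|\xi-\xi'|\le C|s-s'|$. The parameters $\xi$ of all such zeros therefore lie on countably many Lipschitz curves. These form a null set, as $n\ge2$. By fact (i) and Fubini's theorem, almost surely no regular pair ends at the given time $t$. Hence, almost surely, the times at which a regular pair ends form a null set.

Fix a path $x=x^g$ with these two properties. Let $R$ be the set of times at which some double pair ends, so that $x$ is injective off $R$. Let $T^*$ be the largest time for which $R\cap[0,T^*]$ is null, and suppose that $T^*<T$. Put $a=\sup|A|$. Choose a closed ball $B$ centered at $x(T^*)$ so small that the total time $\theta$ spent in the doubled ball $2B$ satisfies $ae^{aT}\theta<1$. Choose $\delta>0$ with $x([T^*,T^*+\delta])\subset B$. We claim that every double pair $(s,t)$ with $T^*<t<T^*+\delta$ is regular. This will contradict the definition of $T^*$.

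Let $p\in\R^n\setminus\{0\}$. Suppose first that $x([s,t])\subset B$. Take $\varphi=\chi p$, where $0\le\chi\le1$, $\chi=1$ on $B$ and $\chi=0$ off $2B$. Then $|y_\varphi|\le e^{aT}\theta|p|$, and so
\[
p\cdot\big(y_\varphi(t)-y_\varphi(s)\big)\ge(t-s)|p|^2(1-ae^{aT}\theta)>0.
\]
Suppose next that $x$ leaves $B$ during $[s,t]$. We can write
\[
p\cdot\big(y_\varphi(t)-y_\varphi(s)\big)=\int_0^t\kappa(r)\cdot\varphi(x(r))\,dr,
\]
where $\kappa$ is bounded and $\kappa(r)=\Phi(t,r)^\top p\neq0$ on $(s,t)$. If this vanished for all $\varphi$, the image of the measure $\kappa\,dr$ under $x$ would be zero. The set $I=\{r\le t:x(r)\notin B\}$ lies in $[0,T^*]$, where $x$ is injective off a null set. So we would have $\kappa=0$ a.e.\ on $I$. But $I\cap(s,t)$ is open and nonempty. In both cases $p$ does not annihilate the range, which proves the claim.
\end{proof}

The curve on which the field is observed depends on the field, so the usual regression formulas cannot simply be quoted. For a diffusion, Gaussian conjugacy is well known \cite{PPRS,PSZ}. We pass to the noise-free case by showing that a trajectory recorded with small artificial noise can stand in for a diffusion. We will not need to identify the posterior mean.

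\begin{proposition}\label{prop:gauss}
For almost every $x_0$, the conditional law of $g$ given $x^g|_{[0,T]}$ is almost surely Gaussian, with covariance
\[
H(x^g)=\{h\in H:\ h(x^g(t),q(u(t)))=0\text{ for a.e. }t\le T\}.
\]
\end{proposition}

\begin{proof}
Fix $x_0$ such that Proposition \ref{prop:inj} applies to $\gamma$-almost every $g$. For such $g$,
\begin{equation}\label{eq:dense}
\text{the functions }\varphi_j(x^g(\cdot))\text{ span a dense subspace of }L^2(0,T;\R^n).
\end{equation}
Indeed, if $\kappa$ is orthogonal to all of them, the image of $\kappa\,dt$ under $x^g$ vanishes, and injectivity gives $\kappa=0$.

Lift all paths to $\R^n$. Let $W$ be an independent Brownian motion. For $\eta>0$ define
\[
d\Xi^{\eta,g}=f^g(\Xi^{\eta,g},u)\,dt+\eta\,dW,\quad \Xi^{\eta,g}(0)=x_0,\qquad Y^{\eta,g}=x^g+\eta W.
\]

\emph{Step 1.} We show that, for every bounded Lipschitz function $F$ on $X$,
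\begin{equation}\label{eq:merge}
\lim_{\eta\to0}\ \sup_{|\Psi|\le1}\Big|\E\big[F(g)\big(\Psi(\Xi^{\eta,g})-\Psi(Y^{\eta,g})\big)\big]\Big|=0,
\end{equation}
where $\Psi$ ranges over measurable functions of a path.

Let $\varphi=\sum_{j\le l}\xi_j\varphi_j$, where the $\xi_j$ are $N(0,r^2)$ variables, independent of each other and of $(g,W)$. By fact (i), we may replace $g$ by $g+\eta\varphi$ throughout the expectation. We may then replace $F(g+\eta\varphi)$ by $F(g)$. Both errors tend to zero with $\eta$, uniformly in $\Psi$.

Fix $g$ and $\varphi$. The process $(\Xi^{\eta,g+\eta\varphi}-x^g)/\eta$ has noise $dW$ and drift
\[
\beta_\eta(t,y)=\eta^{-1}\big[f^g(x^g+\eta y,u)-f^g(x^g,u)\big]+\varphi(x^g+\eta y).
\]
These drifts are bounded by $C(1+|y|)$ and converge pointwise to $\beta_0(t,y)=Ay+\varphi(x^g)$. The process with drift $\beta_0$ is $\zeta+y_\varphi$, where $d\zeta=A\zeta\,dt+dW$ and $\zeta(0)=0$. By Girsanov's theorem, its relative entropy with respect to the process with drift $\beta_\eta$ is $\frac12\E\int_0^T|\beta_\eta-\beta_0|^2(t,\zeta+y_\varphi)\,dt$. This tends to zero, so the laws converge in total variation. Likewise, $(x^{g+\eta\varphi}-x^g)/\eta\to y_\varphi$ in the Cameron--Martin space $\mathcal H$ of $W$. Hence the law of $(Y^{\eta,g+\eta\varphi}-x^g)/\eta$ converges in total variation to that of $W+y_\varphi$.

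We now integrate over $\varphi$. The upper limit in \eqref{eq:merge} is at most $\|F\|_\infty\int d_{l,r}(g)\,\gamma(dg)$, where
\[
d_{l,r}(g)=\big\|\mathrm{law}(\zeta+y_\varphi)-\mathrm{law}(W+y_\varphi)\big\|_{TV}.
\]
Here $g$ is fixed and $\varphi$ is random. Let $\mathcal L_l\subset\mathcal H$ be the span of $y_{\varphi_1},\dots,y_{\varphi_l}$. The map $y\mapsto\dot y-Ay$ is an isomorphism from $\mathcal H$ onto $L^2$, so $\bigcup_l\mathcal L_l$ is dense by \eqref{eq:dense}. The law of $\zeta$ has a density $\rho$ with respect to Wiener measure $\mathcal W$. Let $\rho_l$ be its conditional expectation given the component of the path in $\mathcal L_l$. Then $\rho_l\to\rho$ in $L^1(\mathcal W)$.

The measures $\rho_l\mathcal W$ and $\mathcal W$ are products which differ only in their factor on $\mathcal L_l$. Adding $y_\varphi$ convolves that factor with a nondegenerate Gaussian dilated by $r$. As $r\to\infty$, any two probability measures on a finite dimensional space merge in total variation under this convolution. Thus $\limsup_{r\to\infty}d_{l,r}(g)\le\|\rho-\rho_l\|_{L^1}$. Letting $r\to\infty$ and then $l\to\infty$, and using $d_{l,r}\le2$, we obtain \eqref{eq:merge}.

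\emph{Step 2.} By Girsanov's theorem, the likelihood of $g$ given $\Xi^{\eta,g}=y$ is proportional to
\[
\exp\Big(\eta^{-2}\int_0^Tg(y,q(u))\cdot\big(dy-f_0(y,u)\,dt\big)-\tfrac12\eta^{-2}\int_0^T|g(y,q(u))|^2dt\Big).
\]
Expand $g$ in an orthonormal basis of $H$. For almost every $y$, the exponent is a linear form with square summable coefficients minus a nonnegative quadratic form of trace class. So the conditional law $\Gamma_\eta(y)$ of $g$ is Gaussian, and
\begin{equation}\label{eq:vareta}
\Var_{\Gamma_\eta(y)}\ell=\sup_{h\in H}\Big(2\ell(h)-\|h\|^2-\eta^{-2}\int_0^T|h(y,q(u))|^2dt\Big).
\end{equation}
The laws of $\Xi^{\eta,g}$ and $Y^{\eta,g}$ are equivalent, so $\Gamma_\eta(Y^{\eta,g})$ is well defined. Put $F_\eta(y)=\int F\,d\Gamma_\eta(y)$. Using \eqref{eq:merge} first for $F$ and then for the constant function, we get
\[
\E[F(g)\Psi(Y^{\eta,g})]=\E[(F_\eta\Psi)(\Xi^{\eta,g})]+o(1)=\E[(F_\eta\Psi)(Y^{\eta,g})]+o(1),
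\]
uniformly in $|\Psi|\le1$. This says that $F_\eta(Y^{\eta,g})-\E[F(g)\mid Y^{\eta,g}]\to0$ in $L^1$.

Write $\E[F(g)\mid x^g]=\Theta(x^g)$. Then $\E[F(g)\mid Y^{\eta,g}]=\E[\Theta(x^g)\mid Y^{\eta,g}]$. This tends to $\Theta(x^g)$ in $L^1$, as one sees by approximating $\Theta$ with bounded continuous functions. We apply this to a countable family of functions $F$ which determines weak convergence. Along some sequence $\eta\to0$, the measures $\Gamma_\eta(Y^{\eta,g})$ then converge weakly, almost surely, to the conditional law of $g$ given $x^g$. By fact (ii), that law is Gaussian.

\emph{Step 3.} It remains to find the limit of \eqref{eq:vareta} at $y=x^g+\eta W$. The supremum is nonnegative, so the maximizers $h_\eta$ are bounded in $H$ and satisfy $\int|h_\eta(y,q(u))|^2dt=O(\eta^2)$. Their weak limit points lie in $H(x^g)$. Hence the upper limit is at most the quantity \eqref{eq:var} with $H'=H(x^g)$.

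Conversely, let $h\in H(x^g)$ and let $\varphi$ be a trigonometric polynomial in $x$. Testing \eqref{eq:vareta} with $h-\eta\varphi$ gives in the limit
\[
2\ell(h)-\|h\|^2-\int_0^T\big|D_xh(x^g,q(u))W-\varphi(x^g)\big|^2dt.
\]
By \eqref{eq:dense}, the integral can be made arbitrarily small. This gives the matching lower limit.
\end{proof}

We now return to the adaptive agent.

\begin{corollary}\label{cor:gauss}
For each finite $k\ge1$, the measure $\gamma_k$ is almost surely Gaussian with covariance
\[
H_k=\{h\in H:\ h(z(t))=0\text{ for a.e. }t\le k\tau,\ \ h(x(t),q(v))=0\text{ for all }t\le k\tau,\ v\in U_0\}.
\]
\end{corollary}

\begin{proof}
Fix a word in $\mathcal D_0\times\dots\times\mathcal D_{k-1}$ and apply it as a deterministic control. Condition first on the path, using Proposition \ref{prop:gauss}. The remaining observations are then determined by countably many given point evaluations, and fact (iii) applies. By causality, the event that the agent chooses this word is determined by the observations which the word itself generates. On that event they are the actual observations, so the two posteriors agree there. There are finitely many words.
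\end{proof}

The next estimate contains the volume argument. Let
\[
\Lambda_k(h)=\int_0^{k\tau}\dv_xh(z(t))\,dt,\qquad S_k=\Var_{\gamma_k}\Lambda_k .
\]
Given $\F_k$, the functional $\Lambda_k$ is a known element of $X^*$. The obvious bound on its variance is $S_k=O(k^2)$.

\begin{proposition}\label{prop:volume}
Almost surely there is a finite $C$ such that $S_k\le C(k+b_k)$ for all $k\ge1$.
\end{proposition}

\begin{proof}
Let $I_k=\int_0^{k\tau}\dv_x\tilde f(x(t),u(t))\,dt$. Let $I_k^\omega$ be the same integral when a fixed word $\omega$ is applied instead of the agent's controls. For fixed $\tilde g$ and $\omega$, the map $x_0\mapsto x(k\tau)$ is a diffeomorphism of $\T^n$. By Liouville's formula its Jacobian determinant is $\exp I^\omega_k$. Since $x_0$ is uniform, $\E\exp I_k^\omega=1$. There are $2^{b_k}$ words, so
\[
\E\exp I_k\le\sum_\omega\E\exp I^\omega_k=2^{b_k}.
\]
By Corollary \ref{cor:gauss}, conditionally on $\F_k$ the variable $I_k$ is Gaussian with variance $S_k$. Writing $M_k=\E[I_k\mid\F_k]$, we obtain
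\[
\E\exp\big(M_k+\tfrac12S_k\big)\le2^{b_k}.
\]
By Markov's inequality and the Borel--Cantelli lemma, almost surely
\[
\tfrac12S_k\le -M_k+b_k\log2+2\log k\quad\text{for all large }k.
\]
Finally, $|M_k|\le k\tau\,\E[\|\dv_x\tilde f\|_\infty\mid\F_k]$. The last factor is a convergent martingale, hence almost surely bounded.
\end{proof}

\section{Local learning of the linearized dynamics}

For a measure $\mu$ on $X$ and a point $z\in\T^N$, set
\[
\sd(\mu,z)=\Big(\sum_{i,j=1}^n\Var_\mu\partial_{x_j}g_i(z)\Big)^{1/2}.
\]
Thus $\sd(\pi_k,z)$ is the conditional root mean square error of the agent's best estimate of the state Jacobian at $z$. Let $O_k(B)=\meas\{t\le k\tau:z(t)\in B\}$ be the time spent in a set $B$.

\begin{definition}
The frequently visited set $\Omega$ consists of the points $z\in\T^N$ such that
\[
\limsup_{k\to\infty}\frac{O_k(B(z,r))}{\sqrt{k+b_k}}=\infty\quad\text{for every }r>0.
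\]
\end{definition}

If $b_k=o(k^2)$, then $\Omega$ contains the support of every weak limit point of the empirical measures $O_k/(k\tau)$. The fraction of time spent outside any neighborhood of $\Omega$ then tends to zero.

We can now state the main result.

\begin{theorem}\label{thm:main}
Assume (H1)--(H3). For every decision rule, the following hold almost surely.
\begin{itemize}
\item[i)] There is a finite random constant $C$ such that, for all $K\ge1$ and $0<\delta\le1$,
\begin{equation}\label{eq:main}
\meas\big\{t<K\tau:\ \sd(\pi_{\lfloor t/\tau\rfloor},z(t))>\delta\big\}\le C\,\delta^{-(\alpha+N/2+1)}\sqrt{K+b_K}.
\end{equation}
\item[ii)] The limiting posterior satisfies $\pi_\infty\big(\{g:\ g=\tilde g\text{ and }D_xg=D_x\tilde g\text{ on }\Omega\}\big)=1$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $w_k(z)=\sd(\gamma_k,z)$. By \eqref{eq:dom} we have $\sd(\pi_k,z)\le\sqrt{C_0}\,w_k(z)$ and $\pi_\infty\ll\gamma_\infty$. It is therefore enough to treat $\pi=\gamma$.

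We first show that there are deterministic constants $c,C_1>0$ such that, for $k\ge1$ and $0<\delta\le1$,
\begin{equation}\label{eq:local}
w_k(z_0)>\delta\quad\Longrightarrow\quad O_k(B(z_0,c\delta))\le C_1\delta^{N/2-\alpha-1}\sqrt{S_k}.
\end{equation}
Suppose that $w_k(z_0)>\delta$. By \eqref{eq:var}, there are indices $i,j$ and a field $h\in H_k$ with $\|h\|\le1$ and $\partial_{x_j}h_i(z_0)>\delta/n$. Since $H$ embeds in $C^2$, we have $\partial_{x_j}h_i\ge\delta/(2n)$ on $B(z_0,2c\delta)$ for a suitable small $c$. Let $\chi\ge0$ be a rescaled smooth cutoff which is supported in this ball and equals one on $B(z_0,c\delta)$. Its $H^\alpha$ norm is $O(\delta^{N/2-\alpha})$. Define
\[
\psi=\chi\,h_i\,e_j,
\]
where $e_j$ is the $j$-th coordinate vector. The algebra property gives $\|\psi\|=O(\delta^{N/2-\alpha})$. The field $\psi$ vanishes wherever $h$ does, so $\psi\in H_k$. Since $h_i(z(t))=0$ for a.e.\ $t\le k\tau$, at these times we have
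\[
\dv_x\psi(z(t))=\chi(z(t))\,\partial_{x_j}h_i(z(t))\ge0 .
\]
There is thus no cancellation in $\Lambda_k(\psi)$, and
\[
\frac{\delta}{2n}\,O_k(B(z_0,c\delta))\le\Lambda_k(\psi)\le\sqrt{S_k}\,\|\psi\|.
\]
This proves \eqref{eq:local}.

Partition $\T^N$ into $O(\delta^{-N})$ cells of diameter less than $c\delta$. Call a time bad if it belongs to the set in \eqref{eq:main}. Consider a cell which contains $z(t)$ for some bad time, and choose such a time $t$ with $k=\lfloor t/\tau\rfloor$ maximal. The bad times spent in this cell have measure at most $O_k(B(z(t),c\delta))+\tau$. By \eqref{eq:local} and Proposition \ref{prop:volume}, this is at most $C\delta^{N/2-\alpha-1}\sqrt{K+b_K}$. Summing over the cells proves i).

The spaces $H_k$ decrease, so the functions $w_k$ decrease. They are uniformly Lipschitz, again because $H$ embeds in $C^2$. By fact (ii), their limit is $w_\infty=\sd(\gamma_\infty,\cdot)$. If $w_\infty(z)>\delta$, then \eqref{eq:local} applies at $z$ for every $k$, and Proposition \ref{prop:volume} shows that $z\notin\Omega$. So $\Omega$ is contained in the closed set $\Sigma=\{w_\infty=0\}$.

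Using a countable dense subset of $\Sigma$, we see that for $\gamma_\infty$-almost every $g$ the Jacobian $D_xg$ equals its $\gamma_\infty$-mean on all of $\Sigma$. The same holds almost surely for $\tilde g$, whose conditional law is $\gamma_\infty$. Therefore
\begin{equation}\label{eq:Sigma}
\gamma_\infty\big(\{g:\ D_xg=D_x\tilde g\text{ on }\Sigma\}\big)=1.
\end{equation}
Let $\mathcal O$ be the closure of the union of the supports of the measures $O_k$ and of the points $(x(t),q(v))$ with $t\ge0$ and $v\in U_0$. By Corollary \ref{cor:gauss} and continuity, $g(z)$ has zero variance under $\gamma_\infty$ for $z\in\mathcal O$. The same argument gives
\begin{equation}\label{eq:O}
\gamma_\infty\big(\{g:\ g=\tilde g\text{ on }\mathcal O\}\big)=1.
\end{equation}
Since $\Omega\subset\Sigma\cap\mathcal O$, this proves ii).
\end{proof}

\textbf{Remarks:}
\begin{itemize}
\item[1)] The derivative which is learned is the one with the control held fixed. This is so even when the dependence on the control is unknown and the agent chooses its commands by feedback.
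\item[2)] Section 2 uses only that $\gamma$ is a centered Gaussian measure on $X$ whose Cameron--Martin space contains the trigonometric polynomials. Take any such prior with independent, identically distributed components, for example a periodic squared exponential one. Testing with $\psi=h_ie_j$, without a cutoff, gives almost surely, for all $k\ge1$ and $z^*\in\T^N$,
\[
\sd(\gamma_k,z^*)\le\frac Ck\Big(\sqrt{k+b_k}+\int_0^{k\tau}\dist(z(t),z^*)\,dt\Big).
\]
So for these priors the Jacobian is learned at $z^*$ whenever $z(t)\to z^*$ and $b_k=o(k^2)$. If $b_k=O(k)$ and the convergence is exponential, the error is $O(k^{-1/2})$.
\end{itemize}

The next result shows that Theorem \ref{thm:main} cannot be raised to second order, and that (H3) cannot be dropped.

\begin{proposition}\label{prop:limits}
Let $n=2$, $d=0$ and $3<\alpha<7/2$. Let $f^g(x,u)=g(x)+u$, with $U$ the closed unit disc. Let $\pi$ be $\gamma$, or $\gamma$ conditioned on a ball of $X$ centered at the origin.
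\begin{itemize}
\item[i)] For the control $u\equiv0$, with positive probability the state converges to a point $x^*$ at which some second derivative of $g$ has a law without atoms under $\pi_\infty$. On this event, $\pi_\infty(\{g=\tilde g\text{ on }B(x^*,\e)\})=0$ for every $\e>0$.
\item[ii)] There is a causal agent with real-valued commands which, with positive probability, stays forever at a point $x^*$ with $\sd(\pi_\infty,x^*)>0$.
\end{itemize}
\end{proposition}

\begin{proof}
We begin with a construction. Let $\Gamma$ be a compact piece of a graph $\{x_2=\phi(x_1)\}$ of class $C^r$, with $r\in\{2,3\}$. Apply Whitney's extension operator \cite[Ch.~VI, \S2]{Stein} to the $r$-jet of $x_2-\phi(x_1)$ on $\Gamma$. It gives a $C^r$ function $\theta$ with $\theta=0$ and $\nabla\theta\ne0$ on $\Gamma$. This function is smooth off $\Gamma$, and $|D^j\theta|\le C_j\dist(\cdot,\Gamma)^{r-j}$ near $\Gamma$ for $j>r$.

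Let $\chi$ be a smooth cutoff. Put $h=\chi\theta$ if $r=3$, and $h=\chi\theta^2$ if $r=2$. In both cases $h\in W^{3,\infty}$, and $|D^4h|\le C/\dist(\cdot,\Gamma)$ off $\Gamma$. Splitting the integral at distance $2|y|$ from $\Gamma$ gives $\|D^3h(\cdot+y)-D^3h\|_{L^2}^2\le C|y|$. Hence $h\in H^\alpha$ for $\alpha<7/2$.

i) There is a nonempty open set of arbitrarily small fields which have a sink $x^*$ with eigenvalues $-a$ and $-a'$, where $a'>2a>0$. With positive probability $\tilde g$ is such a field, and $x_0$ lies in the basin of $x^*$ but off its strong stable manifold. Write $\tilde g=(P,Q)$ in eigencoordinates centered at $x^*$. After a reflection if necessary, the tail of the orbit is a $C^3$ graph $x_2=\phi(x_1)$, $x_1>0$, with $\phi'\to0$ as $x_1\to0$. Differentiating the identity $\phi'P=Q$ twice, we find along the orbit
\[
\frac{d}{dt}\phi''=\big(\partial_2Q-2\partial_1P-3\phi'\partial_2P\big)\phi''+E(t).
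\]
Here $E(t)$ is a polynomial in $\phi'$ and the second derivatives of $\tilde g$, so it converges. The coefficient of $\phi''$ tends to $2a-a'<0$. Hence $\phi''$ converges, and $\phi$ extends as a $C^2$ function across $0$.

Use the construction with $r=2$ and with $\chi$ a cutoff to a small neighborhood of $x^*$. The field $he_1$ lies in every $H_k$ and has a nonzero second derivative at $x^*$. By \eqref{eq:var} and fact (ii), the corresponding derivative of $g$ is a nondegenerate Gaussian variable under $\gamma_\infty$. The claim follows because $\pi_\infty\ll\gamma_\infty$.

ii) The agent applies $u=0$ on $[0,\tau)$. Afterwards it applies the constant $u=-\dot x(\tau-)$ if this lies in $U$, and $u=0$ otherwise. With positive probability $\tilde g$ is close to a small nonzero constant field. The first arc is then an embedded $C^3$ curve, and the state stays at $x^*=x(\tau)$ from time $\tau$ on. No further information arrives, so $\gamma_\infty=\gamma_1$. The construction with $r=3$ gives an element of $H_1$ with nonzero Jacobian at $x^*$, and we conclude as before.
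\end{proof}

\section{Optimality conditions for greedy trajectories}

We now add a running cost $J$ and a discount rate $\lambda$, under the condition $\lambda>L$ used in \cite{MP}.
\begin{itemize}
\item[(H4)] The functions $J$ and $\nabla_xJ$ are continuous on $\T^n\times U$. There is $L<\lambda$ such that $|D_xf^g|\le L$ on $\T^n\times U$ for $\pi$-almost every $g$.
\end{itemize}
For $y\in\T^n$ and $\sigma\in\mathcal R$, let $y^g(\cdot)$ be the trajectory of $f^g$ from $y$. Define
\[
\mathcal C(g,y,\sigma)=\int_0^\infty e^{-\lambda t}J(y^g(t),\sigma(t))\,dt,\qquad
\mathcal E_k(y,\sigma)=\int_X\mathcal C(g,y,\sigma)\,\pi_k(dg),
\]
and let $V_k(y)=\min_\sigma\mathcal E_k(y,\sigma)$, for $k\le\infty$. This is the averaged problem of \cite{MP}. The function $\mathcal C$ is bounded and continuous, and $\pi_k\to\pi_\infty$ weakly. Hence, almost surely,
\begin{equation}\label{eq:unif}
\e_k:=\max_{\T^n\times\mathcal R}|\mathcal E_k-\mathcal E_\infty|\to0 .
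\end{equation}
We write $x_k=x(k\tau)$, and $u^{(k)}=u(k\tau+\cdot)$ for the control actually applied from time $k\tau$ on.

\begin{definition}
An agent satisfying (H3) is asymptotically greedy if, almost surely,
\[
\delta_k:=\min\{\mathcal E_k(x_k,\sigma):\ \sigma=u_k\text{ on }[0,\tau)\}-V_k(x_k)\to0 .
\]
\end{definition}

Such agents exist with $b_K=O(K\log K)$. Take a sequence of controls which is dense among the relaxed controls on $[0,\tau)$, and let $\mathcal D_k$ consist of its first $k+1$ terms. Let the agent choose the first element of $\mathcal D_k$ which minimizes $\delta_k$. Then $\delta_k\to0$, by \eqref{eq:unif} and the uniform continuity of $\mathcal E_\infty$. This agent uses no randomization and attaches no value to information.

Given $(y,\sigma)$, let $y(\cdot)$ be the \emph{true} trajectory, and let $\Phi$ be the transition matrix of $D_x\tilde f(y(t),\sigma(t))$. The true costate is
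\[
p(t)=\int_t^\infty e^{-\lambda(r-t)}\Phi(r,t)^\top\nabla_xJ(y(r),\sigma(r))\,dr .
\]
It is the bounded solution of $\dot p=\lambda p-D_x\tilde f^\top p-\nabla_xJ$. For a continuous vector field $f$, put $\mathsf H_f(t,v)=J(y(t),v)+p(t)\cdot f(y(t),v)$ and
\[
\Delta_f(y,\sigma)=\int_0^\infty e^{-\lambda t}\Big(\mathsf H_f(t,\sigma(t))-\min_{v\in U}\mathsf H_f(t,v)\Big)dt .
\]
This is a continuous, nonnegative function on $\T^n\times\mathcal R$. The equality $\Delta_{\tilde f}(y,\sigma)=0$ says exactly that $\sigma$ satisfies Pontryagin's condition for the true system with costate $p$. In that case we call $(y,\sigma)$ an \emph{extremal}. Finally, let $\bar f=\int f^g\,\pi_\infty(dg)$.

\begin{theorem}\label{thm:greedy}
Assume (H1)--(H4) and $b_K=o(K^2)$, and let the agent be asymptotically greedy. Then, almost surely,
\begin{equation}\label{eq:PMP}
\lim_{K\to\infty}\frac1K\sum_{k<K}\Delta_{\bar f}(x_k,u^{(k)})=0 .
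\end{equation}
If $d=0$ or $U_0=U$, the same holds with $\tilde f$ in place of $\bar f$.
\end{theorem}

\begin{proof}
Let $G$ be the set of $g$ such that $|D_xf^g|\le L$, $g=\tilde g$ on $\mathcal O$, and $D_xg=D_x\tilde g$ on $\Sigma$. By \eqref{eq:Sigma}, \eqref{eq:O} and (H4), we have $\pi_\infty(G)=1$. Every $g\in G$ reproduces the actual trajectory when it is started at $x_k$ and driven by $u^{(k)}$. Let $\mathcal K$ be the set of limit points of the sequence $(x_k,u^{(k)})$ in the compact space $\T^n\times\mathcal R$. By continuity, $y^g(\cdot)=y(\cdot)$ for all $(y,\sigma)\in\mathcal K$ and $g\in G$.

We first show that the points of $\mathcal K$ are optimal for $\mathcal E_\infty$. Let $c_k=\int_0^\tau e^{-\lambda t}J(x(k\tau+t),u_k(t))\,dt$. If $\sigma=u_k$ on $[0,\tau)$, then every $g\in G$ incurs the cost $c_k$ on this interval and arrives at $x_{k+1}$. Hence $\mathcal E_\infty(x_k,\sigma)\ge c_k+e^{-\lambda\tau}V_\infty(x_{k+1})$. By the definition of $\delta_k$ and \eqref{eq:unif},
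\[
c_k+e^{-\lambda\tau}V_\infty(x_{k+1})\le V_\infty(x_k)+\delta_k+2\e_k .
\]
Iterating this inequality, we obtain
\[
\mathcal E_\infty(x_k,u^{(k)})=\sum_{j\ge0}e^{-\lambda\tau j}c_{k+j}\le V_\infty(x_k)+o(1).
\]
Thus $\mathcal E_\infty(y,\sigma)=V_\infty(y)$ on $\mathcal K$.

Next, consider the continuous function
\[
\mathcal A(y,\sigma)=\int_0^\infty e^{-t}\int_Uw_\infty(y(t),q(v))\,\sigma(t)(dv)\,dt .
\]
We have $w_\infty\le w_k$ and $b_K=o(K^2)$. So \eqref{eq:main}, for the prior $\gamma$, gives $\int_0^Tw_\infty(z(t))\,dt=o(T)$. Therefore $\frac1K\sum_{k<K}\mathcal A(x_k,u^{(k)})\to0$. It follows that every weak limit point of the empirical measures of the sequence $(x_k,u^{(k)})$ is carried by $\mathcal K\cap\{\mathcal A=0\}$. To prove \eqref{eq:PMP}, it suffices to show that $\Delta_{\bar f}$ vanishes on this set.

Let $(y,\sigma)$ belong to it. For a.e.\ $t$, the measure $\sigma(t)$ is carried by controls $v$ with $(y(t),q(v))\in\Sigma$. So all $g\in G$ have the same trajectory and the same linearization as $\tilde g$, and hence the same costate $p$. For $\sigma'\in\mathcal R$ and $g\in G$, the usual first variation formula gives
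\[
\frac{d}{d\theta}\Big|_{\theta=0+}\mathcal C\big(g,y,\sigma+\theta(\sigma'-\sigma)\big)
=\int_0^\infty e^{-\lambda t}\big(\mathsf H_{f^g}(t,\sigma'(t))-\mathsf H_{f^g}(t,\sigma(t))\big)\,dt .
\]
By Gr\"onwall's lemma and $\lambda>L$, the difference quotients are bounded by a constant times $1+\|f^g\|_\infty$. This bound is $\pi_\infty$-integrable by \eqref{eq:dom}. We may therefore average over $g$, and the optimality of $\sigma$ yields
\[
\int_0^\infty e^{-\lambda t}\big(\mathsf H_{\bar f}(t,\sigma'(t))-\mathsf H_{\bar f}(t,\sigma(t))\big)\,dt\ge0 .
\]
Choosing for $\sigma'(t)$ a measurable minimizer of $\mathsf H_{\bar f}(t,\cdot)$, we get $\Delta_{\bar f}(y,\sigma)=0$.

If $d=0$ or $U_0=U$, then $(x(t),q(v))\in\mathcal O$ for all $t\ge0$ and $v\in U$. Hence $\bar f(x(t),\cdot)=\tilde f(x(t),\cdot)$, and so $\Delta_{\bar f}=\Delta_{\tilde f}$ at every $(x_k,u^{(k)})$.
\end{proof}

Let $\tilde V(y)=\min_\sigma\mathcal C(\tilde g,y,\sigma)$ be the value for a controller who knows the dynamics.

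\begin{corollary}\label{cor:regret}
Under the assumptions of Theorem \ref{thm:greedy}, let $d=0$ or $U_0=U$. Then
\[
\sum_{k<K}\big(\mathcal C(\tilde g,x_k,u^{(k)})-\tilde V(x_k)\big)=o(K)
\]
almost surely on the event that every extremal of the true problem is optimal.

Suppose in particular that $f^g(x,u)=g(x)+Bu$ for a matrix $B$, that $U$ is convex, that $J(x,u)=J_0(x)+|u|^2/2$ with $J_0\in C^2$, and that $\pi$ is carried by a bounded subset of $X$. Then this event has probability one for all sufficiently large $\lambda$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:greedy}, every limit point of the empirical measures is carried by the extremals. On the stated event, the continuous function $\mathcal C(\tilde g,y,\sigma)-\tilde V(y)$ vanishes there. This proves the first claim.

In the particular case, an extremal is an ordinary control with $u(t)=\mathrm{Proj}_U(-B^\top p(t))$. Consider two extremals from the same point, lifted to $\R^n$, and use the norm $|\cdot|_*=\sup_te^{-\lambda t/2}|\cdot|$. For $\lambda>2L+1$, the state and costate equations give
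\[
|y_1-y_2|_*\le\frac{|B|^2}{\lambda/2-L}\,|p_1-p_2|_*,\qquad
|p_1-p_2|_*\le\frac{C}{\lambda/2-L}\,|y_1-y_2|_* .
\]
Here $C$ depends only on the $C^2$ bounds for $\tilde g$ and $J_0$, and both norms are finite. So for large $\lambda$ the extremal is unique. An optimal relaxed control exists, and it is an extremal by the first variation formula. Hence the unique extremal is optimal.
\end{proof}

\textbf{Remark:} Necessary conditions for averaged problems, such as those in \cite{BK}, involve one costate for each candidate model. In Theorem \ref{thm:greedy} these costates have merged into the true one. When $d>0$ and $U_0\ne U$, the mean $\bar f$ may still be wrong about controls which the agent does not try. We do not claim the true maximum principle in that case.

\section*{Conclusion}

For Mat\'ern-type priors on a torus and agents which use $o(K^2)$ bits in $K$ periods, the local learning hypothesis of \cite{MP} holds asymptotically to first order at frequently visited points, and it can fail at second order. First order is what the adjoint equation requires. Under (H4), and when the effect of the controls is known or observed at the current state, a greedy agent therefore approaches the true extremals on average without exploring.

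These results concern almost every field drawn from the prior and almost every initial state, and they use exact observation of the path. We do not know whether $K^2$ is the true threshold for the number of bits, or whether the exponents in \eqref{eq:main} are optimal. For the squared exponential kernel, we have treated only convergent trajectories.

\end{document}
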